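\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\newcommand{\jet}[1]{\langle #1\rangle}

\title{\LARGE \bf
The multivariable Covariance Extension Equation:\\
A short proof of the interpolation theorem
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Matrix-valued analytic interpolation with a degree bound can be approached through a Riccati-type equation. For data satisfying the Pick condition and a stable spectral numerator with equal observability indices, a theorem of Cui and Lindquist states that each positive definite solution $P$ with $HPH^*<I$ yields an interpolant of McMillan degree $\rank P$. We give a short proof that also covers semidefinite $P$. The equation is written as one block matrix identity. Multiplication by one block row gives stability, positivity and the spectral factorization, and multiplication by another gives the degree. No stochastic realization theory is needed. The theorem assumes that $P$ is given, and an example shows that such a $P$ need not exist.
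\end{abstract}

\section{Introduction}\label{intro}

Let $z_0=0,z_1,\dots,z_m$ be distinct points of the open unit disc $\mathbb{D}$, with multiplicities $n_0,\dots,n_m$ adding up to $n+1\geq2$. The problem considered here asks for a rational $\ell\times\ell$ function $F$ of McMillan degree at most $\ell n$, without poles in the closed disc, such that
\begin{equation}\label{positivity}
F(z)+F(z)^*>0,\quad |z|\leq1,
\end{equation}
and
\begin{equation}\label{interpolation}
\frac{1}{k!}F^{(k)}(z_j)=W_{jk},\quad 0\leq j\leq m,\;\; 0\leq k<n_j .
\end{equation}
Here $^*$ is the conjugate transpose, and the data are normalized so that $W_{00}=\frac12I$.

The data are collected in $W=\diag(W_0,\dots,W_m)$ and $Z=\diag(Z_0,\dots,Z_m)$. The block $W_j$ is lower triangular block Toeplitz, with $W_{j0},\dots,W_{j,n_j-1}$ in its first block column. The $n_j\times n_j$ Jordan block $Z_j$ has $z_j$ on the diagonal and ones just below it. Let $e\in\mathbb{R}^{n+1}$ have a one in the first position of each block and zeros elsewhere, and set $S=\sum_{k\geq0}Z^kee^*(Z^*)^k$. We write $W\in\mathcal{W}_+$ if the Pick condition
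\begin{equation}\label{Pick}
W(S\otimes I_\ell)+(S\otimes I_\ell)W^*>0
\end{equation}
holds, and we assume this throughout.

For $\ell=1$ and $m=0$ this is Kalman's {\em rational covariance extension problem} \cite{Kalman}, whose solutions were parameterized by their spectral zeros in \cite{G87,BLGM}. Scalar {\em Nevanlinna--Pick interpolation with degree constraint} is treated in \cite{BGL}, and a matrix version in \cite{BLN}. The {\em Covariance Extension Equation} (CEE) is due to Byrnes and Lindquist \cite{BL97}. It was adapted to more general scalar data in \cite{Lredux,CLscalar}.

Cui and Lindquist \cite{CL19} carried the equation over to $\ell>1$ and continued the study in \cite{CL20}. Their main result \cite[Theorem~5]{CL19} turns a solution $P>0$ with $HPH^*<I$ into an interpolant of degree $\rank P$, provided that the prescribed stable numerator has equal observability indices. Our purpose is to give a simpler proof of that theorem. Besides linear algebra, it uses only Hermite interpolation and the textbook formula for the degree of an observable realization.

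Section~\ref{prel} fixes notation, and Section~\ref{review} recalls the earlier arguments and what we take from them. Section~\ref{sec:interpolation} handles the interpolation condition. The theorem is proved in Section~\ref{main}, where we also record its converse. Section~\ref{example} contains an example and Section~\ref{conclusion} some final remarks.

\section{Preliminaries}\label{prel}

We allow complex coefficients. The real setting of \cite{CL19} is recovered at the end of Section~\ref{sec:interpolation}.

The observability indices in \cite{CL19} are the row degrees of the matrix polynomials involved, and their sum is $\ell n$. When they are equal, each is $n$, and the structure matrices are
\begin{gather*}
H=I_\ell\otimes(1,0,\dots,0),\qquad J=I_\ell\otimes J_n,\\
\Pi(z)=I_\ell\otimes(z^{n-1},\dots,z,1),
\end{gather*}
where $J_n$ is the $n\times n$ shift with ones just above the diagonal. Put $N_k=HJ^{k-1}$. Stacking $N_1,\dots,N_n$ gives a permutation matrix $N$. With any $X\in\mathbb{C}^{\ell n\times\ell}$ we associate a monic polynomial and its reversal,
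\begin{equation}\label{poly}
\begin{split}
X(z)&=z^nI+\Pi(z)X,\\
X_*(z)&=z^nX(z^{-1})=I+\sum_{k=1}^nz^kN_kX .
\end{split}
\end{equation}
All these $X(z)$ share the matrix $J$, so in the terminology of \cite{CL19} they have the same Jordan structure. Let $\mathcal{S}_n$ be the set of those $X(z)$ that are invertible for all $|z|\geq1$.

\medskip

\begin{lemma}\label{companion}
The pair $(H,J-XH)$ is observable, and
\begin{equation}\label{shift}
z\Pi(z)=X(z)H+\Pi(z)(J-XH).
\end{equation}
If $X(z)\in\mathcal{S}_n$, then $J-XH$ is stable, i.e., its eigenvalues lie in $\mathbb{D}$.
\end{lemma}

\begin{proof}
Equation \eqref{shift} restates $z\Pi(z)=z^nH+\Pi(z)J$. Let $(J-XH)x=\lambda x$ with $x\neq0$. If $Hx=0$, then $Jx=\lambda x$ and so $Nx=0$, which is impossible. This proves observability. By \eqref{shift}, $X(\lambda)Hx=0$, so $X(\lambda)$ is singular.
\end{proof}

\medskip

We use two standard facts about the McMillan degree \cite[Chapter~6]{Kailath}. It is unchanged by the substitution $z\mapsto z^{-1}$. Moreover, if $(H,\Lambda)$ is observable, the degree of $\frac12I+H(zI-\Lambda)^{-1}G$ is the dimension of the reachable subspace
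\begin{equation}\label{reach}
\mathcal{R}=\sum_{k\geq0}\im \Lambda^kG .
\end{equation}

It remains to state the equation. The matrix $W+\frac12I$ is invertible. Indeed, if $x^*W=-\frac12x^*$, the quadratic form of \eqref{Pick} at $x$ is $-x^*(S\otimes I_\ell)x\leq0$, so $x=0$. As in \cite{CL19}, define
\begin{gather*}
T=(W-\tfrac12I)(W+\tfrac12I)^{-1},\qquad E=e\otimes I_\ell,\\
V=\begin{bmatrix}Ze&Z^2e&\cdots&Z^ne\end{bmatrix}\otimes I_\ell ,
\end{gather*}
and let the matrix $u$ and the linear operator $U$ on $\mathbb{C}^{\ell n\times\ell}$ be given by
\begin{equation}\label{uU}
u+UQ=(VN)^\dagger\Big(I+\sum_{k=1}^nZ^k\otimes N_kQ\Big)TE ,
\end{equation}
where $^\dagger$ is the Moore--Penrose inverse. For $\Sigma(z)\in\mathcal{S}_n$ and $\Gamma=J-\Sigma H$, the Covariance Extension Equation is
\begin{equation}\label{CEE}
\begin{split}
P&=\Gamma(P-PH^*HP)\Gamma^*+GG^*,\\
G&:=u+U(\Sigma+\Gamma PH^*).
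\end{split}
\end{equation}

\section{A review of earlier arguments}\label{review}

The derivations in \cite{CL19} and \cite[Section~IV]{CL20} begin with an interpolant. They take its minimum-phase spectral factor, describe that factor by the minimal solution of an algebraic Riccati equation from stochastic realization theory \cite[Chapter~6]{LP}, and transform this equation into \eqref{CEE}. The theorem runs in the opposite direction, where stability of the denominator must also be established. For the degree formula, \cite{CL19} refers to the scalar paper \cite{BL97}. A scalar proof by a change of basis and cancellation of common factors is given in \cite[Section~III-A]{CL20}.

The closest precursor of our argument is the scalar relation
\begin{displaymath}
P-JPJ^*=\rho^2\sigma\sigma^*-\tfrac12(ab^*+ba^*)
\end{displaymath}
of \cite[eq.~(56)]{CL20}, in which $a,b,\sigma,\rho$ are the scalar versions of $A,B,\Sigma,R$ below. There, following Byrnes, Fanizza and Lindquist \cite{BFL}, $P$ is eliminated to obtain the spectral factorization on the unit circle. We keep the term containing $P$ and leave the circle, where the sign of that term gives stability at once. Polynomial identities of this kind are familiar from the theory of storage functions \cite{WT}.

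The other ingredients also have antecedents. Formula \eqref{shift} and the reformulation of \eqref{interpolation} by means of $T$ come from \cite{CL19,CL20}. Equations \eqref{Geq} and \eqref{Lyap} below are those of the positive real lemma \cite[Chapter~6]{LP}, and \eqref{Stein} is the usual way of writing a Riccati equation with one open-loop and one closed-loop factor. Each of these is derived here directly.

\section{The interpolation condition}\label{sec:interpolation}

For an $\ell\times\ell$ function $f$ analytic near the points $z_j$, let $\jet{f}$ be built from the Taylor coefficients $f^{(k)}(z_j)/k!$ in the way $W$ is built from the $W_{jk}$. Then \eqref{interpolation} reads $\jet{F}=W$. Leibniz' rule gives $\jet{fg}=\jet{f}\jet{g}$, and in particular $\jet{z^kC}=Z^k\otimes C$ for constant $C$. The matrices $\jet{f}$ thus form an algebra. It contains $W$, and hence also $T$, which is a polynomial in $W$. A member $\jet{f}$ is determined by the block column $\jet{f}E$, which lists its Taylor coefficients.

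\medskip

\begin{lemma}\label{hermite}
Let $Q,G\in\mathbb{C}^{\ell n\times\ell}$, $A=Q-G$ and $B=Q+G$. Then
\begin{equation}\label{equiv}
G=u+UQ\quad\Longleftrightarrow\quad 2\jet{A_*}W=\jet{B_*}.
\end{equation}
\end{lemma}

\begin{proof}
Let $g(z)=\sum_{k=1}^nz^kN_kG$, so that $VNG=\jet{g}E$. As $G$ varies, $g$ runs once through all polynomials of degree at most $n$ with $g(0)=0$. By Hermite interpolation, $VN$ is therefore a bijection onto the block columns with zero top block. The column $\jet{Q_*}TE$ is one of these, because $W_{00}=\frac12I$ makes the first block row of $T$ vanish. By \eqref{uU}, $G=u+UQ$ is thus equivalent to $\jet{g}E=\jet{Q_*}TE$, hence to $\jet{g}=\jet{Q_*}T$, and hence to
\begin{displaymath}
\jet{g}(W+\tfrac12I)=\jet{Q_*}(W-\tfrac12I).
\end{displaymath}
Since $A_*=Q_*-g$ and $B_*=Q_*+g$, this is the right side of \eqref{equiv}.
\end{proof}

\medskip

In the real setting the data are {\em self-conjugate}: with each node $z_j$, the node $\bar z_j$ occurs with the same multiplicity and the conjugate values. The right side of \eqref{equiv} is then preserved when $A$ and $B$ are conjugated, so $u+UQ$ is real for real $Q$. Also, $X(z)^*$ is the transpose of $X(z^{-1})$ for real $X$ and $|z|=1$. Hence, for real $\Sigma$ and $P$, all coefficients below are real and the formulas become those of \cite{CL19}.

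\section{Main results}\label{main}

\subsection{From a solution of CEE to an interpolant}

The following is \cite[Theorem~5]{CL19}, with $P>0$ relaxed to $P\geq0$.

\medskip

\begin{thm}\label{mainthm}
Let $W\in\mathcal{W}_+$ and $\Sigma(z)\in\mathcal{S}_n$, so that all observability indices equal $n$. Let $P\geq0$ solve \eqref{CEE} with $HPH^*<I$, and set
\begin{equation}\label{AB}
\begin{split}
A&=(I-U)(\Sigma+\Gamma PH^*)-u,\\
B&=(I+U)(\Sigma+\Gamma PH^*)+u,
\end{split}
\end{equation}
and $R=(I-HPH^*)^{1/2}$. Then the following hold.

(i) $A(z)$ and $B(z)$ belong to $\mathcal{S}_n$, and for $|z|=1$
\begin{equation}\label{factor}
A(z)B(z)^*+B(z)A(z)^*=2\Sigma(z)RR^*\Sigma(z)^* .
\end{equation}

(ii) The function
\begin{equation}\label{F}
F(z)=\tfrac12A_*(z)^{-1}B_*(z)
\end{equation}
is analytic in the closed disc and satisfies \eqref{positivity} and \eqref{interpolation}. No other pair in $\mathcal{S}_n\times\mathcal{S}_n$ with $A+B=2(\Sigma+\Gamma PH^*)$ yields an interpolant.

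(iii) $\deg F=\rank P$.
\end{thm}

\medskip

\begin{proof}
Put $\Delta=I-HPH^*$, $Y=\Gamma PH^*$ and $Q=\Sigma+Y$. Then $G=u+UQ$, $A=Q-G$ and $B=Q+G$. The definitions of $\Delta$ and $Y$, together with \eqref{CEE}, are the blocks of the identity
\begin{equation}\label{block}
\begin{split}
&\begin{bmatrix}I\\Y\end{bmatrix}\begin{bmatrix}I\\Y\end{bmatrix}^*
-\begin{bmatrix}0\\G\end{bmatrix}\begin{bmatrix}0\\G\end{bmatrix}^*\\
&\qquad=\begin{bmatrix}H\\ \Gamma\end{bmatrix}P\begin{bmatrix}H\\ \Gamma\end{bmatrix}^*
+\begin{bmatrix}\Delta&0\\0&-P\end{bmatrix}.
\end{split}
\end{equation}

(i) By \eqref{poly} and \eqref{shift}, the row $\begin{bmatrix}\Sigma(z)&\Pi(z)\end{bmatrix}$ sends the three block columns in \eqref{block} to $Q(z)$, $\Pi(z)G$ and $z\Pi(z)$. Multiply \eqref{block} by this row on the left and by its adjoint on the right. Since $A(z)$ and $B(z)$ are $Q(z)\mp\Pi(z)G$, we get, for every $z\in\mathbb{C}$,
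\begin{equation}\label{key}
\begin{split}
&\tfrac12\big(A(z)B(z)^*+B(z)A(z)^*\big)\\
&\quad=\Sigma(z)\Delta\Sigma(z)^*+(|z|^2-1)\,\Pi(z)P\,\Pi(z)^* .
\end{split}
\end{equation}
For $|z|=1$ this is \eqref{factor}. For $|z|\geq1$ the right side is positive definite, so neither $A(z)$ nor $B(z)$ has a nonzero left null vector.

(ii) By (i) and $A_*(0)=I$, the polynomial $A_*$ is invertible on the closed disc. For $|z|\geq1$ the left side of \eqref{key} equals
\begin{displaymath}
A(z)\big(F(z^{-1})+F(z^{-1})^*\big)A(z)^* .
\end{displaymath}
Together with $F(0)=\frac12I$, this proves \eqref{positivity}. Lemma~\ref{hermite} gives $\jet{F}=W$, and shows that no other $G$ achieves this for the same $Q$.

(iii) Let $\Lambda=J-AH$. By Lemma~\ref{companion}, $\Lambda$ and $\Gamma$ are stable, and
\begin{align*}
F(z^{-1})&=\tfrac12I+A(z)^{-1}\Pi(z)G\\
&=\tfrac12I+H(zI-\Lambda)^{-1}G
\end{align*}
is an observable realization. It suffices to show that $\im P$ is the subspace $\mathcal{R}$ in \eqref{reach}.

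Put $K=\Sigma-A=G-Y$. The row $\begin{bmatrix}K&I\end{bmatrix}$ sends the three block columns in \eqref{block} to $G$, $G$ and $\Lambda$. Multiplying \eqref{block} by it on the left gives
\begin{align}
G&=\Lambda PH^*+K\Delta,\label{Geq}\\
P&=\Lambda P\Gamma^*+GK^*.\label{Stein}
\end{align}
Iterating \eqref{Stein} yields $P=\sum_{k\geq0}\Lambda^kGK^*(\Gamma^*)^k$, so $\im P\subset\mathcal{R}$. If $P>0$, the proof is complete.

For singular $P$, insert \eqref{Geq} into \eqref{Stein} and use $\Lambda=\Gamma+KH$ to get
\begin{equation}\label{Lyap}
P=\Lambda P\Lambda^*+K\Delta K^* .
\end{equation}
If $Px=0$, then \eqref{Lyap} forces $P\Lambda^*x=0$ and $K^*x=0$, and \eqref{Geq} gives $G^*x=0$. By induction, $G^*(\Lambda^*)^kx=0$ for all $k\geq0$. Thus $\ker P\perp\mathcal{R}$, that is, $\mathcal{R}\subset\im P$.
\end{proof}

\subsection{The converse}

The passage from an interpolant to a solution of \eqref{CEE}, which is the direction derived in \cite{CL19}, is not needed for Theorem~\ref{mainthm}. We include it because it follows from the same identity and shows that $P\mapsto(A,B)$ is a bijection.

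\medskip

\begin{prop}\label{converse}
Let $W\in\mathcal{W}_+$, and let $A(z)$, $B(z)$, $\Sigma(z)\in\mathcal{S}_n$ satisfy \eqref{factor} for some invertible $R$. If \eqref{F} satisfies \eqref{interpolation}, then \eqref{AB} holds for exactly one solution $P\geq0$ of \eqref{CEE} with $HPH^*<I$.
\end{prop}

\begin{proof}
Set $Q=\frac12(A+B)$, $G=\frac12(B-A)$, $Y=Q-\Sigma$ and $\Delta=RR^*$. By Lemma~\ref{hermite}, $G=u+UQ$.

The difference of the two sides of \eqref{factor} is a Hermitian-valued polynomial of degree at most $n$ in each of $z$ and $\bar z$. Division by $z\bar z-1$ leaves a remainder without mixed monomials, which vanishes on the circle and is therefore zero. The quotient has degree less than $n$ in each variable, so it equals $2\Pi(z)P\,\Pi(z)^*$ for a Hermitian $P$. Thus \eqref{key} holds. Since the monomials $z^i\bar z^k$ are linearly independent and
\begin{displaymath}
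\begin{bmatrix}\Sigma(z)&\Pi(z)\end{bmatrix}
=\begin{bmatrix}z^nI&\Pi(z)\end{bmatrix}
\begin{bmatrix}I&0\\ \Sigma&I\end{bmatrix},
\end{displaymath}
\eqref{key} implies \eqref{block}. Its blocks give $I-HPH^*=\Delta>0$, \eqref{AB} and \eqref{CEE}. Equation \eqref{Lyap} follows as before, so $P\geq0$ because $\Lambda$ is stable. Finally, any solution that yields $(A,B)$ satisfies $P-\Gamma P\Gamma^*=GG^*-YY^*$, and this determines $P$ because $\Gamma$ is stable.
\end{proof}

\section{An illustrative example}\label{example}

Take $\ell=2$, $m=0$, $n=1$ and, for real $s$,
\begin{displaymath}
W_{01}=\begin{bmatrix}\frac12&0\\0&0\end{bmatrix},\qquad
\Sigma=\begin{bmatrix}0&0\\s&0\end{bmatrix}.
\end{displaymath}
The Pick condition holds since $S=I$ and $\|W_{01}\|<1$, and $\Sigma(z)\in\mathcal{S}_1$ since $\det\Sigma(z)=z^2$. Here $H=I$, $\Gamma=-\Sigma$, $u=W_{01}$ and $U=0$, so \eqref{CEE} reads
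\begin{displaymath}
P=\diag\big(\tfrac14,\;s^2(P-P^2)_{11}\big).
\end{displaymath}
Its only solution is $P=\diag(\frac14,\frac{3}{16}s^2)$. For $3s^2<16$, Theorem~\ref{mainthm} gives
\begin{displaymath}
F(z)=\tfrac12I+\frac{z}{2-z}\begin{bmatrix}1&0\\-\frac34sz&0\end{bmatrix}.
\end{displaymath}
This has degree one for $s=0$. For $s\neq0$ there is a further pole at infinity and the degree is two, in agreement with $\rank P$.

For $3s^2\geq16$ no solution satisfies $HPH^*<I$. By Proposition~\ref{converse}, no interpolating pair in $\mathcal{S}_1\times\mathcal{S}_1$ then satisfies \eqref{factor} with this $\Sigma$ and an invertible $R$. Hence, unlike in the scalar case \cite{CLscalar}, the existence of $P$ has to remain a hypothesis.

\section{Concluding remarks}\label{conclusion}

The proof shows where each hypothesis enters. The Pick condition serves only to make $W+\frac12I$ invertible. Equality of the observability indices makes the Hermite problem in Lemma~\ref{hermite} uniquely solvable. Stability, positivity and the degree formula come from \eqref{block} and do not depend on how $G$ is tied to the data. We have not addressed which pairs $(\Sigma,W)$ admit a solution $P\geq0$ with $HPH^*<I$, or when that solution is unique.

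\end{document}
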